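\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\EIG}{\mathrm{EIG}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Wn}{W_\mathrm{new}}
\newcommand{\So}{\Sigma_\mathrm{obs}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Noise-uniform certification of Bayesian experimental designs: from one Signal-to-Noise Ratio to a multilevel sum}
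\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian experimental designs are commonly ranked by their Expected Information Gain (EIG). Doumbouya, Vidard and Zahm recently enclosed every increment of the EIG between two signal-to-noise ratios (SNR), built from four matrices that do not depend on the design. We extend their theorem to multilevel bounds: sums of expected SNRs, computed at increasing noise levels on local pieces of the model. One family of matrices still serves all designs, and the earlier theorem is the case of a single level. At any given design, the new bounds can be made arbitrarily tight without any Gaussianity assumption. For a Gaussian prior, a twice differentiable forward model and nondegenerate designs, we give explicit matrices, computed from Jacobians only, whose gap is bounded uniformly in the noise amplitude $\sigma$. The bound per observation depends only on the ratio between the curvature and the sensitivity of the model. About $\log_2\ln(1/\sigma)$ levels suffice, and this number is optimal for isotropic levels. By contrast, for curved models with more observables than parameters, every valid choice of four matrices leaves a gap of at least $\ln(1/\sigma)-\mathcal{O}(1)$ per added observation, at every design.
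\end{abstract}

\section{Introduction}

An experimenter who can afford only a few measurements must decide which ones to take. Let $\theta$ be the parameter of interest, let $Y\in\R^p$ collect everything that could be measured, and let $W^\top Y$ be what is recorded under a design $W\in\R^{p\times m}$. Following Lindley \cite{lindley}, Bayesian optimal experimental design ranks designs by their Expected Information Gain (EIG) and solves
\begin{equation}\label{eq:EIG}
 \max_W~\EIG(W):=\E\big[\mathrm{D_{KL}}(\pi_{\theta|W^\top Y}\,\|\,\pi_\theta)\big],
\end{equation}
see \cite{huan} for a survey.

Outside the linear-Gaussian setting the EIG rarely has a closed form, and accurate measurements make it harder to estimate. For instance, the prior contrastive lower bound \cite{foster} with $N$ inner samples never exceeds $\ln(N+1)$, whereas the EIG typically grows like a multiple of $\ln(1/\sigma)$ as the noise amplitude $\sigma$ decreases. This motivates bounds that can be evaluated by linear algebra. Such bounds have been obtained from functional inequalities \cite{chen,cui,li} and from global linear approximations \cite{maio}. Our starting point is the main theorem of Doumbouya, Vidard and Zahm \cite[Theorem 2.1]{dvz}. It states that, for a smooth joint density and $\E\|Y\|^2<\infty$, adding the columns $\Wn$ to a design $W_m$ gives
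\begin{equation}\label{eq:DVZ}
\begin{split}
 \frac12\ln\frac{|\Wn^\top\Sigma_\mathrm{signal}[W_m]\Wn|}{|\Wn^\top\Sigma_{Y|\theta}[W_m]\Wn|}
 &\le \EIG([W_m,\Wn])-\EIG(W_m)\\
 &\le\frac12\ln\frac{|\Wn^\top\Sigma_Y[W_m]\Wn|}{|\Wn^\top\Sigma_\mathrm{noise}[W_m]\Wn|}.
\end{split}
\end{equation}
Here $\Sigma[W]=\Sigma-\Sigma W(W^\top\Sigma W)^{-1}W^\top\Sigma$, $\Sigma_Y=\Cov(Y)$ and $\Sigma_{Y|\theta}=\E[\Cov(Y|\theta)]$, while $\Sigma_\mathrm{signal}^{-1}\succeq\FI_Y$ and $\Sigma_\mathrm{noise}^{-1}\succeq\E[\FI_{Y|\theta}]$ dominate the Fisher information matrices of $Y$ and of $Y|\theta$. These four \emph{diagnostic matrices} are assembled once for all designs. However, the two sides of \eqref{eq:DVZ} agree for all designs only when $Y$ and $Y|\theta$ are Gaussian, and their difference can diverge as $\sigma\to0$.

In this work we replace each side of \eqref{eq:DVZ} by a sum of signal-to-noise ratios (SNR). We add Gaussian noise to $Y$ in $n$ steps, use \eqref{eq:DVZ} only at the last step, and bound the entropy produced on the way. The key point is that each step may be conditioned on its own auxiliary variable at no cost in information. We choose this variable so that the conditioned model is almost linear at the current noise level. The resulting \emph{multilevel bounds} reduce to \eqref{eq:DVZ} for $n=0$ and improve on it in two ways.
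\begin{itemize}
 \item For every model covered by \eqref{eq:DVZ} and every given design, they can be made arbitrarily tight.
 \item For a Gaussian prior, explicit gradient-based diagnostics with $n\approx\log_2\ln(1/\sigma)$ give a gap of $\mathcal{O}(\max\{\delta,\delta^2\})$ per observation, with an absolute constant. The number $\delta$ compares the curvature of the forward model with its sensitivity, and does not involve $\sigma$.
\end{itemize}
We also show that no choice of four matrices in \eqref{eq:DVZ} achieves the second property in general, and that the number of levels is optimal when the added noise is isotropic.

Several of our ingredients are known. Integrating Fisher information over the noise level goes back to \cite{stam,barron}; see \cite{gsv,reeves} for Gaussian channels and \cite{wadayama} for a recent estimator based on learned scores. Conditioning on a noisy copy of the parameter is the Bayesian form \cite{elalaoui} of Eldan's stochastic localization. The idea of bounding the entropy of a nonlinear image by a sum, over scales, of entropies of linearized local pieces comes from fractal geometry \cite{hochman}. There, the use of scales whose logarithms at most double appears in \cite{keleti,shmerkin}. Finally, our local matrices are those of \cite[Proposition 4]{dvz}, applied to conditional laws. What we add is the two-sided determinant bound for EIG increments, its noise-uniform analysis, and the matching impossibility results.

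Section \ref{sec:theory} states the multilevel bounds (Theorem \ref{th:main}) and the estimate of their gap (Theorem \ref{th:gap}). Section \ref{sec:compute} constructs the diagnostic matrices. Section \ref{sec:example} treats an example in which the best growth rate attainable with $n$ steps can be determined. Proofs are collected in the appendices.

\section{Problem statement and main results}\label{sec:theory}

A design is a matrix with $p$ rows and linearly independent columns, possibly none. We write $h$ for differential entropy and $\MI$ for mutual information, so that
\[
 \EIG(W)=\MI(\theta;W^\top Y)=h(W^\top Y)-h(W^\top Y|\theta).
\]
To treat both entropies together, we let $Z\in\{\emptyset,\theta\}$ and set $\Sigma_{Y|Z}=\E[\Cov(Y|Z)]$, with $\Sigma_{Y|\emptyset}=\Sigma_Y$. The letter $\zeta$ always denotes a standard Gaussian vector independent of the variables already introduced. We consider two settings.
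\begin{itemize}
 \item \textbf{General setting.} We only assume $\E\|Y\|^2<\infty$ and $h(Y|\theta)>-\infty$. By Lemma \ref{lem:fisher} below, this holds under the assumptions of \eqref{eq:DVZ}.
 \item \textbf{Gaussian-prior setting.} With $\eta\sim\N(0,I_q)$ and $\varepsilon\sim\N(0,\So)$ independent, and $\So\succ0$, we let
 \[
  Y=G(\eta)+\varepsilon,\qquad \theta=(\eta_1,\dots,\eta_d),
 \]
 where $G$ is $C^1$ and $G(\eta)$, $\Jac G(\eta)$ are square integrable. The case $d=q$ is the \emph{standard setting}. If $d<q$, the remaining coordinates are auxiliary parameters. We denote by $\eta_Z\in\R^{q_Z}$ the coordinates not fixed by $Z$, so that $q_\emptyset=q$ and $q_\theta=q-d$, and by $J_Z\in\R^{p\times q_Z}$ the Jacobian of $G$ with respect to $\eta_Z$, evaluated at $\eta$.
\end{itemize}

For symmetric positive definite (SPD) matrices $A,B$, possibly random, we define
\[
 \SNR(W;A,B)=\frac12\,\E\ln\frac{|W^\top AW|}{|W^\top BW|},
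\]
which is zero for the empty design. Throughout, $W_+=[W_m,\Wn]$ is a design with $m+m'$ columns. For deterministic $A,B$ we set
\[
 \SNR(\Wn|W_m;A,B)=\frac12\ln\frac{|\Wn^\top A[W_m]\Wn|}{|\Wn^\top B[W_m]\Wn|}.
\]
Since $u^\top A[W]u=\min_a(u-Wa)^\top A(u-Wa)$, we have
\begin{equation}\label{eq:schur}
 A\preceq cB\quad\Longrightarrow\quad\SNR(\Wn|W_m;A,B)\le\tfrac{m'}2\ln c.
\end{equation}

A family of \emph{multilevel diagnostics} consists of the following objects, for $Z\in\{\emptyset,\theta\}$. Fisher information matrices are defined in Section \ref{app:fisher}.
\begin{enumerate}
 \item Noise covariances $0=K_0\preceq K_1\preceq\dots\preceq K_n$. We set $\Delta_k=K_{k+1}-K_k$ and $Y^k=Y+K_k^{1/2}\zeta$.
 \item For each $k\le n$, a random vector $U_k$ defined jointly with $(\theta,Y^k)$, and SPD matrices $S_k^Z$ which are functions of $U_k$ and satisfy
 \begin{equation}\label{eq:S}
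  (S_k^Z)^{-1}\succeq\E\big[\FI_{Y^k|Z,U_k}\,\big|\,U_k\big].
 \end{equation}
 The last vector $U_n$ is constant, so $S_n^Z$ is deterministic.
 \item A random vector $V$ defined jointly with $(\theta,Y)$, integrable SPD matrices $C^Z$ which are functions of $V$, and real numbers $\kappa_Z$ such that
 \begin{equation}\label{eq:C}
  C^Z\succeq\E[\Cov(Y|Z,V)\,|\,V],\qquad\kappa_Z\ge\MI(V;Y|Z).
 \end{equation}
 One may always take $V$ constant, $C^Z=\Sigma_{Y|Z}$ and $\kappa_Z=0$.
\end{enumerate}
Thus $S_k^\emptyset$ and $S_k^\theta$ play the roles of $\Sigma_\mathrm{signal}$ and $\Sigma_\mathrm{noise}$ for the law of $(\theta,Y^k)$ given $U_k$. The entropy produced by the added noise will be enclosed between
\begin{align*}
 P_Z^-(W)&=\max\Big\{\SNR(W;\Sigma_{Y|Z}+K_n,\Sigma_{Y|Z}),~\SNR(W;S_n^Z,C^Z)-\kappa_Z\Big\},\\
 P_Z^+(W)&=\sum_{k=0}^{n-1}\SNR(W;S_k^Z+\Delta_k,S_k^Z).
\end{align*}

\begin{theorem}[Main result]\label{th:main}
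In the general setting, take any multilevel diagnostics and let $R^-=P_\theta^--P_\emptyset^+$ and $R^+=P_\theta^+-P_\emptyset^-$. Then every design $W_+=[W_m,\Wn]$ satisfies
\begin{align}
 \EIG(W_+)-\EIG(W_m)&\ge\SNR(\Wn|W_m;S_n^\emptyset,\Sigma_{Y|\theta}+K_n)+R^-(W_+)-R^+(W_m),\label{eq:low}\\
 \EIG(W_+)-\EIG(W_m)&\le\SNR(\Wn|W_m;\Sigma_Y+K_n,S_n^\theta)+R^+(W_+)-R^-(W_m).\label{eq:up}
\end{align}
For $n=0$ we have $R^\pm=0$, and these inequalities are \eqref{eq:DVZ}.
\end{theorem}
\begin{proof} See Section \ref{app:main}. \end{proof}

We call \emph{gap} the difference between the right-hand sides of \eqref{eq:up} and \eqref{eq:low}. Taking $m+m'=p$ extends the conservative bounds of \cite{dvz}, and taking $W_m$ empty extends the incremental ones.

\begin{corollary}[Multilevel incremental bounds]\label{cor:inc}
Every design $W$ satisfies
\begin{equation}\label{eq:inc}
 \SNR(W;S_n^\emptyset,\Sigma_{Y|\theta}+K_n)+R^-(W)\le\EIG(W)\le\SNR(W;\Sigma_Y+K_n,S_n^\theta)+R^+(W).
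\end{equation}
\end{corollary}
\begin{proof} Use Theorem \ref{th:main} and note that $R^\pm$ vanish at the empty design. \end{proof}

The next proposition compares \eqref{eq:inc} with the single-level bounds, and shows that non-Gaussianity no longer forces a gap.

\begin{proposition}[Tightness]\label{prop:tight}
Assume that $\E[\FI_{Y|\theta}]$ is finite.
\begin{enumerate}
 \item[(i)] Let all $U_k$ be constant and let $S_{k+1}^Z\succeq S_k^Z+\Delta_k$, as is the case when equality holds in \eqref{eq:S}. At every design, each side of \eqref{eq:inc} improves on its single-level version, built from $S_0^\emptyset$ and $S_0^\theta$, by at least
 \[
  \sum_{k=0}^{n-1}\SNR(W;S_{k+1}^Z,S_k^Z+\Delta_k)\ge0,
 \]
 with $Z=\emptyset$ for the lower bound and $Z=\theta$ for the upper bound.
 \item[(ii)] For every design $W$, the infimum of the gap in \eqref{eq:inc} over all multilevel diagnostics is zero.
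\end{enumerate}
\end{proposition}
\begin{proof} See Section \ref{app:tight}. \end{proof}

The diagnostics used for (ii) are adapted to $W$ and are not meant for computation. We now turn to explicit diagnostics that are accurate for many designs at once. Consider the Gaussian-prior setting, with the noise whitened, and assume for some $\sigma,\beta>0$ that
\begin{equation}\label{eq:smooth}
 \So=\sigma^2I_p,\qquad G\in C^2,\qquad \sum_{i,j=1}^q\E\|\partial_i\partial_jG(\eta)\|^2\le\beta^2 .
\end{equation}
The EIG and $P_Z^\pm$ depend on $W$ only through its range, so we may take its $m$ columns orthonormal. Let $r_Z(W)=\min\{m,q_Z\}$, and let $\mu_Z(W)$ be the smallest of the $r_Z(W)$ singular values of the random matrix $W^\top J_Z$. We say that $W$ is \emph{$\delta$-regular} if
\begin{equation}\label{eq:regular}
 \E\ln^2\Big(1+\frac{\beta}{\mu_Z(W)}\Big)\le\delta^2\qquad\text{for each $Z$ with }r_Z(W)\ge1 .
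\end{equation}
This condition does not involve $\sigma$. It allows critical points and does not require $W^\top G$ to be injective. If $\mu_Z(W)\ge\mu_0>0$, it holds with $\delta=\ln(1+\beta/\mu_0)$. We write $\bar\delta=\max\{\delta,\delta^2\}$ and $\ln^+=\max\{\ln,0\}$.

\begin{theorem}[Noise-uniform gap]\label{th:gap}
Assume \eqref{eq:smooth} and fix $\delta>0$ and $n\ge2$. Use the gradient-based diagnostics of Section \ref{sec:levels}, which do not depend on the design. If $W_m$ and $W_+$ are $\delta$-regular, then the gap in Theorem \ref{th:main} is at most
\begin{equation}\label{eq:gap}
 \rho\,2^{1-n}\ln^+(\beta/\sigma)+134\,(m+m')\,\bar\delta,
\end{equation}
where $\rho=\sum_Z\big(r_Z(W_m)+r_Z(W_+)\big)\le4(m+m')$. In particular, for every $\sigma>0$, the gap is at most $138\,(m+m')\,\bar\delta$ as soon as
\begin{equation}\label{eq:n}
 2^{n-1}\ge\ln^+(\beta/\sigma)/\bar\delta .
\end{equation}
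\end{theorem}
\begin{proof} See Section \ref{app:gap}. \end{proof}

\begin{corollary}[Quasi-optimality]
Under the assumptions of Theorem \ref{th:gap} and \eqref{eq:n}, let $\widehat W$ maximize the lower bound in \eqref{eq:inc} over a set $\mathcal K_m$ of designs with $m$ columns. Then $\EIG(\widehat W)\ge\EIG(W)-138\,m\,\bar\delta$ for every $\delta$-regular $W\in\mathcal K_m$.
\end{corollary}
\begin{proof}
The quantity $\EIG(\widehat W)$ is at least the lower bound at $\widehat W$, hence at least the lower bound at $W$. The latter is within $138\,m\,\bar\delta$ of $\EIG(W)$.
\end{proof}

One may ask whether better matrices in \eqref{eq:DVZ} would achieve the same result. They would not, even if they were chosen with full knowledge of the EIG.

\begin{proposition}[Four matrices are not enough]\label{prop:nogo}
Assume \eqref{eq:smooth} in the standard setting with $p>q$, and assume that all designs with $1$ or $p-1$ columns are $\delta$-regular for some $\delta$. There is a constant $c$ such that the following holds for all $\sigma\le\beta$ and all SPD matrices $A,B$.
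\begin{enumerate}
 \item[(i)] If $\SNR(\Wn|W_m;A,B)\le\EIG(W_+)-\EIG(W_m)$ for all designs, then
 \[\SNR(\Wn|W_m;A,B)\le c\,m'\quad\text{for all designs.}\]
 \item[(ii)] If $\SNR(\Wn|W_m;A,B)\ge\EIG(W_+)-\EIG(W_m)$ for all designs, then
 \[\SNR(\Wn|W_m;A,B)\ge m'\big(\ln(\beta/\sigma)-c\big)\quad\text{for all designs.}\]
\end{enumerate}
Hence every valid enclosure of the form \eqref{eq:DVZ} has a gap of at least $m'(\ln(\beta/\sigma)-2c)$ at every pair $(W_m,\Wn)$.
\end{proposition}
\begin{proof} See Section \ref{app:nogo}. \end{proof}

\begin{remark}[Regular designs]
Let $G$ be polynomial. Consider a compact set of designs, for each of which the matrices $W^\top J_Z$ have full rank $r=r_Z(W)$ at some point. Then \eqref{eq:regular} holds on this set with a common $\delta$. Indeed, the product $f$ of the squared singular values of $W^\top J_Z$ is a nonzero polynomial in $\eta$, its coefficients are continuous in $W$, and $\mu_Z(W)^2\ge f/\|J_Z\|^{2r-2}$. It remains to use the Carbery--Wright inequality \cite{carbery}: $\mathbb P(|f|\le s\,\E[f^2]^{1/2})\le CDs^{1/D}$ when $\deg f\le D$. For example, both Theorem \ref{th:gap} and Proposition \ref{prop:nogo} apply to all designs for $G(\theta)=(\theta,\|\theta\|^2)$.
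\end{remark}

\begin{remark}[Goal-oriented setting]
Suppose instead that $\theta=H(\eta)+\xi$, with an independent nondegenerate Gaussian noise $\xi$. Theorem \ref{th:main} applies as it stands. Moreover, $\theta$ and $Y$ are independent given $\eta$, so
\[
 \EIG(W)=\MI(\eta;\theta)+\MI(\eta;W^\top Y)-\MI(\eta;\theta,W^\top Y).
\]
Rescale $\theta$ so that $\xi\sim\N(0,\sigma^2I_d)$. The three terms are then EIGs of three designs for the standard problem with forward model $(H,G)$. Theorem \ref{th:gap} applies to each of them when that model satisfies \eqref{eq:smooth} and \eqref{eq:regular}.
\end{remark}

\section{Computing the diagnostic matrices}\label{sec:compute}

This section concerns the Gaussian-prior setting.

\subsection{Local gradient-based diagnostic matrices}

For $t\in(0,1]$, we call $U=\sqrt{1-t}\,\eta+\sqrt t\,\zeta$ a \emph{localization of variance $t$}. The vector $U$ is standard Gaussian and $\eta|U\sim\N(\sqrt{1-t}\,U,tI_q)$, so both laws can be sampled exactly. For $t=1$, $U$ is independent of the model and we treat it as constant.

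\begin{proposition}[Local diagnostics]\label{prop:grad}
Let $U_k$ and $V$ be localizations of variances $t_k$ and $\tau$. Set $\Gamma_k=\So+K_k$ and
\[
 \mathcal L_k^Z=\E[J_Z|U_k],\qquad
 \mathcal H_k^Z=\E\big[(J_Z-\mathcal L_k^Z)^\top\Gamma_k^{-1}(J_Z-\mathcal L_k^Z)\,\big|\,U_k\big].
\]
Then \eqref{eq:S} and \eqref{eq:C} hold with
\begin{align}
 S_k^Z&=\Gamma_k+\mathcal L_k^Z\big(t_k^{-1}I+\mathcal H_k^Z\big)^{-1}(\mathcal L_k^Z)^\top,\label{eq:Sgrad}\\
 C^Z&=\So+\tau\,\E[J_ZJ_Z^\top|V],\qquad\kappa_Z=\tfrac{q_Z}2\ln(1/\tau).\label{eq:Cgrad}
\end{align}
\end{proposition}
\begin{proof} See Section \ref{app:grad}. \end{proof}

\begin{remark}[An improvement at no additional cost]\label{rmk:free}
In the standard setting, take $t_k=1$ and $\Gamma_k=\So/s_k$, with $1=s_0>\dots>s_n>s_{n+1}=0$. Only the two matrices $\mathcal L=\mathcal L_0^\emptyset$ and $\mathcal H=\mathcal H_0^\emptyset$ of \cite{dvz} are then needed. With $A=\mathcal L^\top W(W^\top\So W)^{-1}W^\top\mathcal L$, the lower bound in \eqref{eq:inc} equals
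\[
 \sum_{k=0}^n\frac12\ln\frac{|I+s_k\mathcal H+s_kA|}{|I+s_k\mathcal H+s_{k+1}A|}
 =\sum_{k=0}^n\frac12\int_{s_{k+1}}^{s_k}\tr\big(A(I+s_k\mathcal H+sA)^{-1}\big)\,\d s .
\]
Refining the levels gives
\begin{equation}\label{eq:free}
 \EIG(W)\ge\frac12\int_0^1\tr\big(A(I+s\mathcal H+sA)^{-1}\big)\,\d s,
\end{equation}
which can also be read as the I-MMSE formula \cite{gsv} combined with the van Trees inequality. The gradient-based bound of \cite{dvz} is the same integral with $\mathcal H$ in place of $s\mathcal H$. If $\So=\sigma^2I_p$ and $\mathcal H\succ0$, that bound stays below $\frac12\tr(A\mathcal H^{-1})$, which does not depend on $\sigma$. The right-hand side of \eqref{eq:free} is instead $\tr(A(A+\mathcal H)^{-1})\ln(1/\sigma)+\mathcal O(1)$.
\end{remark}

\subsection{Choice of the levels}\label{sec:levels}

Assume \eqref{eq:smooth} and take $K_k=(\sigma_k^2-\sigma^2)I_p$, so that $\Gamma_k=\sigma_k^2I_p$. The Poincar\'e inequality gives $\E\tr\mathcal H_k^Z\le t_k\beta^2/\sigma_k^2$. Balancing this against $t_k^{-1}$ in \eqref{eq:Sgrad} suggests $t_k=\sigma_k/\beta$. The local signal then has variance of order $\sigma_k$, so the noise variance can be raised from $\sigma_k^2$ to almost that order in one step. Precisely, with $\omega=\min\{1,\delta\}$, we set
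\begin{equation}\label{eq:levels}
\begin{gathered}
 \sigma_0=\sigma,\qquad \sigma_{k+1}^2=\max\big\{\sigma_k^2,~\beta\sigma_ke^{-(n-2-k)}\big\}\quad(0\le k\le n-3),\\
 \sigma_{n-1}=\max\{\sigma,\beta\},\qquad\sigma_n=\max\{\sigma,\beta/\sqrt\omega\},\\
 t_k=\min\{1,\sigma_k/\beta\},\qquad\tau=\sigma^2/\sigma_n^2 .
\end{gathered}
\end{equation}
By induction $\sigma_k\le\max\{\sigma,\beta\}$ for $k\le n-2$, so the sequence $(\sigma_k)$ is nondecreasing. Also $t_{n-1}=t_n=1$. The diagnostics of Theorem \ref{th:gap} are \eqref{eq:Sgrad}--\eqref{eq:Cgrad} with these values.

\subsection{Summary}

Besides the covariances $\Sigma_{Y|Z}$, each level requires the conditional mean and covariance of the Jacobian under explicit Gaussian laws. Once these are available, evaluating a design amounts to averaging small determinants, with no further call to $G$. Second derivatives are never evaluated. The numbers $\beta$ and $\delta$ serve only to place the levels, and the bounds remain valid if they are misjudged. The additional cost with respect to \cite{dvz} is that matrices must be formed for many draws of each $U_k$ and of $V$. As in \cite{dvz}, our statements concern exact expectations and do not include sampling error.

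\section{Analytical illustration}\label{sec:example}

Consider the standard setting with
\begin{equation}\label{eq:circle}
 \theta\sim\N(0,1),\qquad G(\theta)=(\cos\theta,\sin\theta),\qquad\So=\sigma^2I_2,
\end{equation}
and a single observation, given by a unit vector $w=(\cos\phi,\sin\phi)$. Here $\beta=1$ and $\mu_\emptyset(w)=|\sin(\theta-\phi)|$. Since $\theta$ modulo $2\pi$ has a bounded density, all these designs are $\delta$-regular for a common $\delta\ge1$. For this model, the first term of \eqref{eq:gap} cannot be improved, even with exact Fisher information matrices and arbitrary auxiliary variables.

\begin{proposition}[Optimal number of levels]\label{prop:circle}
For the model \eqref{eq:circle}, let $B_n(w)$ be the supremum of the lower bound in \eqref{eq:inc} over all multilevel diagnostics in which $K_1,\dots,K_n$ are multiples of $I_2$. Then, uniformly in $\sigma\le1$, $n\ge0$ and $w$,
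\[
 \EIG(w)=\ln(1/\sigma)+\mathcal O(1),\qquad B_n(w)=(1-2^{-n})\ln(1/\sigma)+\mathcal O(1).
\]
\end{proposition}
\begin{proof} See Section \ref{app:circle}. \end{proof}

With isotropic levels, a bounded gap therefore requires $n\ge\log_2\ln(1/\sigma)-\mathcal O(1)$. Table \ref{tab} compares the lower bounds. Its second line uses $\mathcal L=(0,e^{-1/2})^\top$ and $\mathcal H=(1-e^{-1})/\sigma^2$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}\hline
 Quantity & Coefficient of $\ln(1/\sigma)$\\\hline
 Best valid lower bound of the form \eqref{eq:DVZ} & $0$\\
 Bound \eqref{eq:free}, without localization & $\sin^2\phi/(\sin^2\phi+e-1)$\\
 Multilevel bound with $n$ steps & $1-2^{-n}$\\
 Multilevel bound under \eqref{eq:n}, and $\EIG(w)$ & $1$\\\hline
\end{tabular}
\caption{Growth as $\sigma\to0$ for the model \eqref{eq:circle}.}\label{tab}
\end{table}

\section{Conclusion}

We extended the SNR bounds of \cite{dvz} to sums of expected SNRs over several noise levels. A single family of matrices still certifies all designs. For regular designs the gap is bounded uniformly in the noise, which four matrices cannot achieve in general, and the number of levels grows only doubly logarithmically.

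Three questions remain. First, the constants in \eqref{eq:gap} have not been optimized, and we have not tested the bounds numerically. Second, a complete certificate should account for the sampling error in the local matrices. Third, Theorem \ref{th:main} remains valid when $W^\top J_Z$ is rank deficient with positive probability, but we have no noise-uniform estimate of the gap in that case.

\appendix

\section{Fisher information matrices and entropy}\label{app:fisher}

Let $(Z,X)$ be a random pair with $X\in\R^p$ and $\E\|X\|^2<\infty$. A square integrable random vector $T$ is a \emph{lifted score} of $X$ given $Z$ if
\[
 \E[\nabla\varphi(X)|Z]=-\E[\varphi(X)\,T|Z]
\]
for every bounded $C^1$ function $\varphi$ with bounded gradient. The \emph{score} of $X$ given $Z$ is then $\E[T|X,Z]$, and $\FI_{X|Z}$ is its second-moment matrix conditionally on $Z$. For a smooth density with finite Fisher information, the score is $\nabla_X\ln\pi_{X|Z}$, by integration by parts. Jensen's inequality gives
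\begin{equation}\label{eq:lift}
 \E[\FI_{X|Z}]\preceq\E[TT^\top].
\end{equation}
We use two classical results. The first is de Bruijn's identity \cite{stam,barron,gsv}: for $K\succ0$,
\begin{equation}\label{eq:debruijn}
 h(X+K^{1/2}\zeta)-h(X)=\frac12\int_0^1\tr\big(K\,\FI_{X+(sK)^{1/2}\zeta}\big)\,\d s .
\end{equation}
The second is the Gaussian Poincar\'e inequality: $\mathrm{Var}(f(X))\le t\,\E\|\nabla f(X)\|^2$ when $X$ is Gaussian with covariance $tI$.

The next two lemmas are conditional forms of known inequalities \cite{stam,zamir,diggavi}. Inequalities \eqref{eq:F3} and \eqref{eq:C2} are the two entropy estimates underlying \eqref{eq:DVZ}. We include short proofs, which need no smoothness.

\begin{lemma}\label{lem:fisher}
Let $\E[\FI_{X|Z}]\preceq S^{-1}$ and $K\succeq0$, and write $X_K=X+K^{1/2}\zeta$. For all designs $W$ and $[W_m,\Wn]$, the entropies below are finite and
\begin{align}
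 \E[\FI_{W^\top X_K|Z}]&\preceq(W^\top(S+K)W)^{-1},\label{eq:F1}\\
 h(W^\top X_K|Z)-h(W^\top X|Z)&\le\SNR(W;S+K,S),\label{eq:F2}\\
 h(\Wn^\top X|W_m^\top X,Z)&\ge\tfrac12\ln|2\pi e\,\Wn^\top S[W_m]\Wn|.\label{eq:F3}
\end{align}
\end{lemma}
\begin{proof}
Let $T$ be the score of $X$ given $Z$ and let $M=W^\top(S+K)W$. With $\varphi$ evaluated at $W^\top X_K$, we have $\E[\varphi T|Z]=-W\E[\nabla\varphi|Z]$ and $\E[\varphi\zeta|Z]=K^{1/2}W\E[\nabla\varphi|Z]$. Hence $M^{-1}W^\top(ST-K^{1/2}\zeta)$ is a lifted score of $W^\top X_K$. Its second moment is at most $M^{-1}$, which proves \eqref{eq:F1}.

For $K\succ0$, apply \eqref{eq:debruijn} to $W^\top X$ conditionally on $Z$. By \eqref{eq:F1}, the left-hand side of \eqref{eq:F2} is at most
\[
 \frac12\int_0^1\tr\big(W^\top KW\,(W^\top(S+sK)W)^{-1}\big)\,\d s=\SNR(W;S+K,S).
\]
In particular $h(W^\top X|Z)$ is finite. For singular $K$, replace $K$ by $K+sI$, which can only increase the left-hand side, and let $s\to0$.

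Finally, take $W=W_+$ and choose $K$ such that $W_+^\top KW_+=\mathrm{diag}(0,sI_{m'})$. Then $h(W_+^\top X_K|Z)\ge h(W_m^\top X|Z)+\frac{m'}2\ln(2\pi es)$. With $S'=\Wn^\top S[W_m]\Wn$, inequality \eqref{eq:F2} gives
\[
 h(\Wn^\top X|W_m^\top X,Z)\ge\frac{m'}2\ln(2\pi es)-\frac12\ln\frac{|S'+sI|}{|S'|},
\]
and \eqref{eq:F3} follows as $s\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $h(X|Z)>-\infty$ and $\Sigma=\E[\Cov(X|Z)]$. With the same notation,
\begin{align}
 h(W^\top X_K|Z)-h(W^\top X|Z)&\ge\SNR(W;\Sigma+K,\Sigma),\label{eq:C1}\\
 h(\Wn^\top X|W_m^\top X,Z)&\le\tfrac12\ln|2\pi e\,\Wn^\top\Sigma[W_m]\Wn|.\label{eq:C2}
\end{align}
\end{lemma}
\begin{proof}
Send the two measures $\pi_{X|Z}$ and $\N(\E[X|Z],\Sigma)$ through the channel $x\mapsto W^\top(x+K^{1/2}\zeta)$. The expected Kullback--Leibler divergence between their images is
\[
 D(W,K)=\tfrac12\ln|2\pi e\,W^\top(\Sigma+K)W|-h(W^\top X_K|Z).
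\]
Data processing gives $0\le D(W,K)\le D(W,0)\le D(I_p,0)<\infty$ and $D(W_m,0)\le D(W_+,0)$. So all these entropies are finite, and \eqref{eq:C1} and \eqref{eq:C2} follow.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Let $P_Z(W)=h(W^\top Y^n|Z)-h(W^\top Y|Z)$ and $\EIG^n(W)=\MI(\theta;W^\top Y^n)$. These quantities are finite, and
\begin{equation}\label{eq:split}
 \EIG(W)=\EIG^n(W)+P_\theta(W)-P_\emptyset(W).
\end{equation}
We first show that $P_Z^-\le P_Z\le P_Z^+$.

\paragraph{Upper bound on $P_Z$.}
Fix $k<n$. Let $X=W^\top Y^k$, and let $N\sim\N(0,W^\top\Delta_kW)$ be independent of $(\theta,Y^k,U_k)$. Then $(\theta,X+N)$ has the law of $(\theta,W^\top Y^{k+1})$, so
\begin{align*}
 h(W^\top Y^{k+1}|Z)-h(W^\top Y^k|Z)&=\MI(N;X+N|Z)\\
 &\le\MI(N;X+N,U_k|Z)=\MI(N;X+N|Z,U_k).
\end{align*}
The last equality holds because $N$ is independent of $(Z,U_k)$. For almost every value of $U_k$, condition \eqref{eq:S} lets us apply \eqref{eq:F2} to the conditional law of $(Z,Y^k)$. Averaging over $U_k$ bounds the last term by $\SNR(W;S_k^Z+\Delta_k,S_k^Z)$. Summing over $k$ gives $P_Z\le P_Z^+$.

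\paragraph{Lower bound on $P_Z$.}
Inequality \eqref{eq:C1} gives the first term in the definition of $P_Z^-$. For the second, \eqref{eq:F3} with $W_m$ empty gives $h(W^\top Y^n|Z)\ge\frac12\ln|2\pi e\,W^\top S_n^ZW|$. Applying \eqref{eq:C2} conditionally on $V$ and using \eqref{eq:C}, we also get
\[
 h(W^\top Y|Z)=h(W^\top Y|Z,V)+\MI(V;W^\top Y|Z)\le\tfrac12\E\ln|2\pi e\,W^\top C^ZW|+\kappa_Z .
\]
Subtracting gives $P_Z\ge P_Z^-$.

\paragraph{Conclusion.}
By \eqref{eq:split}, we now have $R^-\le\EIG-\EIG^n\le R^+$. Furthermore,
\[
 \EIG^n(W_+)-\EIG^n(W_m)=h(\Wn^\top Y^n|W_m^\top Y^n)-h(\Wn^\top Y^n|W_m^\top Y^n,\theta).
\]
Bound these two entropies by \eqref{eq:F3} with $S=S_n^Z$ and by \eqref{eq:C2} with $\Sigma=\Sigma_{Y|Z}+K_n$. This yields \eqref{eq:low} and \eqref{eq:up}. For $n=0$ we have $0\le P_Z^-\le P_Z^+=0$, so $R^\pm=0$. \qed

\medskip
For later use, we record that the gap equals
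\begin{equation}\label{eq:gapformula}
 \sum_{Z}\Big(\SNR(\Wn|W_m;\Sigma_{Y|Z}+K_n,S_n^Z)+(P_Z^+-P_Z^-)(W_+)+(P_Z^+-P_Z^-)(W_m)\Big).
\end{equation}

\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}

\paragraph{Proof of (i).}
When equality holds in \eqref{eq:S}, the relation $S_{k+1}^Z\succeq S_k^Z+\Delta_k$ is \eqref{eq:F1} with $W=I_p$. Keeping only the first term of the maximum in $P_\theta^-$, we see that the lower bound in \eqref{eq:inc} is at least
\[
 \SNR(W;S_n^\emptyset,\Sigma_{Y|\theta})-P_\emptyset^+(W)
 =\SNR(W;S_0^\emptyset,\Sigma_{Y|\theta})+\sum_{k=0}^{n-1}\SNR(W;S_{k+1}^\emptyset,S_k^\emptyset+\Delta_k).
\]
The upper bound is treated in the same way, with $\emptyset$ and $\theta$ exchanged.

\paragraph{Proof of (ii).}
After a linear change of coordinates, write $Y=(X,X')$ with $X=W^\top Y\in\R^m$. Given $b,M,\tau>0$ and $n\ge2$, let $s_k=b(k-1)/(n-1)$ and
\[
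 K_k=\mathrm{diag}(s_kI_m,MI_{p-m})\quad(1\le k\le n),\qquad V=X+\sqrt\tau\,\zeta .
\]
Take all $U_k$ constant, and take equality in \eqref{eq:S} and \eqref{eq:C}. We bound the terms of \eqref{eq:gapformula} for each $Z$.

Since $S_n^Z\succeq K_n$, the term $e_Z=\SNR(W;\Sigma_{Y|Z}+K_n,S_n^Z)$ is at most $\tr(\Cov X)/(2b)$.

Next, $V$ estimates $X$ with error covariance $\tau I_m$, so $\E[W^\top C^ZW]\preceq\tau I_m$. Moreover $\kappa_Z=h(V|Z)-\frac m2\ln(2\pi e\tau)$. Jensen's inequality and \eqref{eq:C2} give
\[
 P_Z^-(W)\ge\tfrac12\ln|2\pi e\,W^\top S_n^ZW|-h(V|Z)\ge P_Z(W)-e_Z-\big(h(V|Z)-h(X|Z)\big).
\]
The last bracket tends to zero with $\tau$, by \eqref{eq:F2}.

It remains to treat $P_Z^+$. Let $T$ be the first block of the score of $Y$ given $Z$. Set $X_s=X+\sqrt s\,\zeta$ and $X'_M=X'+\sqrt M\zeta'$, with independent noises, and define
\[
 j(s)=\E\big\|\E[T|X_s,Z]\big\|^2,\qquad j_M(s)=\E\big\|\E[T|X_s,X'_M,Z]\big\|^2 .
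\]
Then $j(s)=\tr\E[\FI_{X_s|Z}]$ is bounded and nonincreasing, and $P_Z(W)=\frac12\int_0^bj(s)\,\d s$ by \eqref{eq:debruijn}. Likewise, $j_M(s_k)$ is the trace of the first diagonal block of $(S_k^Z)^{-1}$. That block dominates the Schur complement $(W^\top S_k^ZW)^{-1}$. Since $W^\top\Delta_0W=0$, we obtain
\[
 P_Z^+(W)\le\frac12\sum_{k=1}^{n-1}(s_{k+1}-s_k)\,j_M(s_k).
\]
We claim that $j_M(s)\to j(s)$ as $M\to\infty$. Let $\widetilde T$ be a truncation of $T$ with $\|\widetilde T\|\le a$. Pinsker's inequality and data processing give
\[
 \E\big\|\E[\widetilde T|X_s,X'_M,Z]-\E[\widetilde T|X_s,Z]\big\|^2\le2a^2\,\MI(X';X'_M)\le a^2\tr(\Cov X')/M .
\]
The truncation error tends to zero in $L^2$ as $a\to\infty$, uniformly in $M$, which proves the claim. The sum above therefore tends to a Riemann sum for $P_Z(W)$. The gap is made arbitrarily small by choosing $\tau$ small, and then $b$, $n$ and $M$ large, in this order. \qed

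\section{Proof of Theorem \ref{th:gap}}\label{app:gap}

We use the relation $\omega\le\bar\delta=\delta^2/\omega$ and the following lemma.

\begin{lemma}\label{lem:est}
Use the diagnostics of Section \ref{sec:levels}. Let $W$ have $m$ orthonormal columns and let $r=r_Z(W)$. Then
\begin{align}
 \Sigma_{Y|Z}+K_n&\preceq(1+\omega)S_n^Z,\label{eq:E1}\\
 P_Z^-(W)&\ge(m-r)\ln(\sigma_n/\sigma)-\tfrac32m\omega.\label{eq:E2}
\end{align}
If $W$ is $\delta$-regular, then also
\begin{equation}\label{eq:E3}
 P_Z^+(W)\le(m-r)\ln(\sigma_n/\sigma)+r\,2^{1-n}\ln^+(\beta/\sigma)+32\,r\bar\delta .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $Z$ from $J$, $S_k$, $C$, $\kappa$ and $P^\pm$. Let $U$ be a localization of variance $t$, and set $L=\E[J|U]$ and $D=\|J-L\|_F$. The Poincar\'e inequality, applied to each entry of $J$ conditionally on $U$, gives
\begin{equation}\label{eq:D}
 \E[D^2]\le t\beta^2 .
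\end{equation}
Write $\bar L=\E[J]$ and $b=\sigma_n^2$, so that $\beta^2\le\omega b$.

\medskip\noindent\textbf{Proof of \eqref{eq:E1}.}
By \eqref{eq:D} with $t=1$, we have $\mathcal H_n\preceq\omega I$, hence
\begin{equation}\label{eq:top}
 S_n\succeq bI+(1+\omega)^{-1}\bar L\bar L^\top .
\end{equation}
The Poincar\'e inequality in the variable $\eta_Z$ gives
$\Sigma_{Y|Z}+K_n\preceq bI+\E[JJ^\top]\preceq(b+\beta^2)I+\bar L\bar L^\top$, which is at most $(1+\omega)S_n$.

\medskip\noindent\textbf{Proof of \eqref{eq:E2}.}
If $r=m$, it suffices to note that $P^-\ge0$. Otherwise $r=q_Z$ and $\kappa=r\ln(\sigma_n/\sigma)$. Let $\bar A=\bar L^\top WW^\top\bar L$. By \eqref{eq:top},
\[
 \tfrac12\ln|W^\top S_nW|\ge m\ln\sigma_n+\tfrac12\ln|I_r+\bar A/b|-\tfrac12m\omega .
\]
Now let $L$ and $D$ correspond to $V$. Since $\tau=\sigma^2/b$, we have
\[
 C\preceq\sigma^2\big(1+\E[D^2|V]/b\big)\big(I_p+LL^\top/b\big).
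\]
Moreover $\E\|L-\bar L\|_F^2\le\E\|J-\bar L\|_F^2\le\beta^2$, so $\E[L^\top WW^\top L]\preceq\bar A+\beta^2I_r$. Sylvester's determinant identity and Jensen's inequality give
\begin{align*}
 \tfrac12\E\ln|W^\top CW|&\le m\ln\sigma+\tfrac12m\omega+\tfrac12\ln|(1+\omega)I_r+\bar A/b|\\
 &\le m\ln\sigma+m\omega+\tfrac12\ln|I_r+\bar A/b|.
\end{align*}
Hence $\SNR(W;S_n,C)-\kappa$ is at least the right-hand side of \eqref{eq:E2}.

\medskip\noindent\textbf{Proof of \eqref{eq:E3}.}
All eigenvalues of $W^\top S_kW$ are at least $\sigma_k^2$, which settles the case $r=0$. For $r\ge1$, let $\lambda_k$ be the $r$-th largest of them. Then
\begin{equation}\label{eq:Pplus}
 P^+(W)\le(m-r)\ln\frac{\sigma_n}\sigma+\frac r2\sum_{k=0}^{n-1}Q_k,\qquad
 Q_k=\E\ln\Big(1+\frac{\sigma_{k+1}^2-\sigma_k^2}{\lambda_k}\Big).
\end{equation}

\emph{Step 1: a pointwise bound on $\lambda_k$.}
Let $L$ and $D$ correspond to $U_k$, and let $\chi=\E[D^2|U_k]/(t_k\beta^2)$. Since $\sigma_k\ge t_k\beta$, we have $t_k\mathcal H_k\preceq\chi I$. If $\nu$ is the $r$-th largest singular value of $W^\top L$, then \eqref{eq:Sgrad} gives
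\[
 \lambda_k\ge t_k\Big(t_k\beta^2+\frac{\nu^2}{1+\chi}\Big).
\]
Weyl's inequality gives $\mu_Z(W)\le\nu+D$. By Cauchy--Schwarz,
\[
 \mu_Z(W)^2\le\Big(t_k\beta^2+\frac{\nu^2}{1+\chi}\Big)\,\Xi_k,\qquad\Xi_k=\frac{D^2}{t_k\beta^2}+1+\chi .
\]
Let $x=\beta/\mu_Z(W)$, a function of $\eta$ that does not depend on $k$. Using \eqref{eq:D}, we have shown
\begin{equation}\label{eq:key}
 t_k\beta^2/\lambda_k\le\Xi_k\,x^2\quad\text{almost surely},\qquad\Xi_k\ge1,\qquad\E[\Xi_k]\le3 .
\end{equation}

\emph{Step 2: the levels $k\le n-2$.}
If $\sigma\ge\beta$, these levels have $Q_k=0$, so assume $\sigma<\beta$. For $k\le n-3$, definition \eqref{eq:levels} gives
\[
 \sigma_{k+1}^2-\sigma_k^2\le t_k\beta^2e^{-(n-2-k)},\qquad
 \ln\frac1{t_{k+1}}\le\frac12\Big(\ln\frac1{t_k}+n-2-k\Big).
\]
Since $\sum_{j\ge1}j2^{-j}=2$, the second relation yields $1/t_{n-2}\le e^2\Lambda$, where $\ln\Lambda=2^{2-n}\ln(\beta/\sigma)$. Hence $\sigma_{n-1}^2-\sigma_{n-2}^2\le t_{n-2}\beta^2e^2\Lambda$. We put $i=n-1-k$, use \eqref{eq:key}, and take the factor $\Lambda\ge1$ out of the term $i=1$. This gives
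\[
 \sum_{k=0}^{n-2}Q_k\le\ln\Lambda+\sum_{i=1}^{n-1}\E\ln\big(1+e^{3-i}\,\Xi_{n-1-i}\,x^2\big).
\]
We use $\ln(1+uv)\le u+\ln(1+v)$, and $\ln(1+cv)\le c\ln(1+v)$ for $c\ge1$, to get
\[
 \ln(1+e^{3-i}\,\Xi\,x^2)\le e^{3/2}\Big(\omega e^{-i/2}\,\Xi+\omega^{-1}\ln(1+e^{-i/2}x^2)\Big).
\]
Since $\ln(1+z^2)\le2\min\{1,z\}\ln(1+z)$, comparison with an integral gives
\[
 \sum_{i\ge1}\ln(1+e^{-i/2}x^2)\le4\int_0^x\frac{\ln(1+z^2)}z\,\d z\le16\int_0^x\frac{\ln(1+z)}{1+z}\,\d z=8\ln^2(1+x).
\]
By \eqref{eq:regular}, we conclude that
\[
 \sum_{k=0}^{n-2}Q_k\le\ln\Lambda+e^{3/2}\Big(\frac{3\omega}{\sqrt e-1}+\frac{8\delta^2}\omega\Big)\le2^{2-n}\ln^+(\beta/\sigma)+57\,\bar\delta .
\]

\emph{Step 3: the level $k=n-1$.}
Here $t_k=1$, so $y=\beta^2/\lambda_k$ is deterministic, and $y\le1$ because $\sigma_k\ge\beta$. By \eqref{eq:key}, almost surely,
\[
 \sqrt y\le\sqrt{\Xi_k}\,\min\{1,x\}\le\sqrt{\Xi_k}\,\ln(1+x)/\ln2 .
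\]
Taking expectations and using Cauchy--Schwarz gives $y\le3\delta^2/\ln^22\le7\delta^2$. Since $\sigma_n^2-\sigma_{n-1}^2\le\beta^2/\omega$, we get $Q_{n-1}\le y/\omega\le7\bar\delta$. Inserting Steps 2 and 3 in \eqref{eq:Pplus} proves \eqref{eq:E3}.
\end{proof}

We now insert the lemma in \eqref{eq:gapformula}. By \eqref{eq:E1} and \eqref{eq:schur}, the two SNR terms add up to at most $m'\omega$. By \eqref{eq:E2} and \eqref{eq:E3}, the other four terms add up to at most $\rho\,2^{1-n}\ln^+(\beta/\sigma)+67(2m+m')\bar\delta$. This proves \eqref{eq:gap}. \qed

\section{Proof of Proposition \ref{prop:nogo}}\label{app:nogo}

We may assume $\delta\ge1$, so that $\omega=1$ and $\sigma_n=\beta$ for every $n$. In the standard setting $P_\theta(W)=m\ln(\beta/\sigma)$. Also $0\le\EIG^n(W)\le c_0:=\frac12\ln|I_p+\Cov(G(\eta))/\beta^2|$. Combine \eqref{eq:split} with \eqref{eq:E2} and \eqref{eq:E3}, and let $n\to\infty$. With $r=\min\{m,q\}$, we obtain
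\begin{equation}\label{eq:asympt}
 -32\,r\delta^2\le\EIG(W)-r\ln(\beta/\sigma)\le c_0+\tfrac32m .
\end{equation}
The right inequality holds for all designs, and the left one for $\delta$-regular designs. Let $c=c_0+\frac32p+32q\delta^2$.

Choose a basis $w_1,\dots,w_p$ of $\R^p$ which is orthonormal for $B$ and orthogonal for $A$, and let $\alpha_i=w_i^\top Aw_i$.

For (i), take $\Wn=w_i$ and let $W_m$ consist of the other $p-1\ge q$ basis vectors. The hypothesis and \eqref{eq:asympt} give
$\frac12\ln\alpha_i\le\EIG(I_p)-\EIG(W_m)\le c$.
Thus $A\preceq e^{2c}B$, and \eqref{eq:schur} gives the claim.

For (ii), take $\Wn=w_i$ and $W_m$ empty. Then $\frac12\ln\alpha_i\ge\EIG(w_i)\ge\ln(\beta/\sigma)-c$. Thus $B\preceq e^{2c}(\sigma/\beta)^2A$, and we apply \eqref{eq:schur} with $A$ and $B$ exchanged. \qed

\section{Proof of Proposition \ref{prop:grad}}\label{app:grad}

We drop the indices $k$ and $Z$ where no confusion can arise. Given $(Z,U)$, the vectors $u=\eta_Z-\E[\eta_Z|U]$ and $e=Y^k-G(\eta)$ are independent, with laws $\N(0,tI)$ and $\N(0,\Gamma)$. For a matrix $A\in\R^{q_Z\times p}$ which is a function of $U$, let
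\[
 T=-t^{-1}A^\top u-(I_p-JA)^\top\Gamma^{-1}e .
\]
Gaussian integration by parts in $u$ and in $e$ gives
\[
 \E[\varphi(Y^k)\,T|Z,U]=-\E\big[\big((JA)^\top+(I_p-JA)^\top\big)\nabla\varphi(Y^k)\,\big|\,Z,U\big].
\]
So $T$ is a lifted score of $Y^k$ given $Z$, under the conditional law given $U$. Its second moment is
\[
 \E[TT^\top|U]=A^\top(t^{-1}I+\mathcal H)A+(I_p-\mathcal LA)^\top\Gamma^{-1}(I_p-\mathcal LA).
\]
Take $A=(t^{-1}I+\mathcal H)^{-1}\mathcal L^\top S^{-1}$, with $S$ given by \eqref{eq:Sgrad}. Then $I_p-\mathcal LA=\Gamma S^{-1}$, and the second moment equals $S^{-1}(S-\Gamma)S^{-1}+S^{-1}\Gamma S^{-1}=S^{-1}$. By \eqref{eq:lift}, this proves \eqref{eq:S}.

The Poincar\'e inequality in $\eta_Z$ gives $\Cov(Y|Z,V)\preceq\So+\tau\,\E[J_ZJ_Z^\top|Z,V]$. Data processing gives $\MI(V;Y|Z)\le\MI(V;\eta|Z)=\frac{q_Z}2\ln(1/\tau)$. This proves \eqref{eq:C}. \qed

\section{Proof of Proposition \ref{prop:circle}}\label{app:circle}

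The estimate of $\EIG(w)$ is \eqref{eq:asympt}.

\paragraph{Lower bound on $B_n(w)$.}
For $n=0$, take $S_0^Z=\sigma^2I_2$, which gives $B_0(w)\ge0$. For $n\ge1$, use Theorem \ref{th:gap} with $n+1$ steps; here $\rho=1$. Since $\delta\ge1$, the last two levels in \eqref{eq:levels} coincide, and one of them can be removed without changing the bounds. This leaves $n$ steps and a gap of at most $2^{-n}\ln(1/\sigma)+134\bar\delta$.

\paragraph{Size of the local matrices.}
Now take arbitrary diagnostics with $K_k=(\sigma_k^2-\sigma^2)I_2$. We claim that
\begin{equation}\label{eq:size}
 \E[w^\top S_k^\emptyset w]\le\sigma_k^2+s_k,\qquad s_k=256\min\{1,\sigma_k\}.
\end{equation}
Inequalities \eqref{eq:F3} and \eqref{eq:C2} give $w^\top S_k^\emptyset w\le\mathrm{Var}(w^\top Y^k|U_k)$. The mean of the right-hand side is at most $\sigma_k^2+1$, which settles the case $\sigma_k\ge1$.

Let $\sigma_k\le1$ and condition on $U_k$. Let $\lambda$ be the largest eigenvalue of $S_k^\emptyset$, with unit eigenvector $v$. By \eqref{eq:S}, the score $T$ of $Y^k$ satisfies $\E[(v^\top T)^2|U_k]\le1/\lambda$. Set
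\[
 f(y)=\big|\|y\|^2-1\big|,\qquad a=2\,\E[f(Y^k)|U_k],\qquad O=\{f<a\}.
\]
By Markov's inequality, $\mathbb P(Y^k\in O|U_k)\ge\frac12$. Every line meets $O$ in a set of length at most $\ell=2\sqrt{2a}$. For a smooth function $g$ with compact support in $O$ and $0\le g\le1$, let $\varphi(y)=\int_{-\infty}^0g(y+sv)\,\d s$. Then $0\le\varphi\le\ell$ and $v^\top\nabla\varphi=g$, so
\[
 \E[g(Y^k)|U_k]=-\E[\varphi(Y^k)\,v^\top T|U_k]\le\ell/\sqrt\lambda .
\]
Letting $g$ increase to the indicator of $O$ gives $\lambda\le32a$. Averaging over $U_k$, we get $\E[\lambda]\le64\,\E[f(Y^k)]\le64(2\sigma_k+2\sigma_k^2)\le256\sigma_k$. This proves \eqref{eq:size}.

\paragraph{Upper bound on $B_n(w)$.}
The pair $(S_n^\emptyset,\sigma_n^2I_2)$ gives a valid single-level lower bound for the data $Y^n$. Hence $\SNR(w;S_n^\emptyset,\sigma_n^2I_2)\le c$ for an absolute constant $c$. This follows from Proposition \ref{prop:nogo}(i) if $\sigma_n\le1$, and from $\EIG^n(w)\le\frac12\ln2$ otherwise. The case $n=0$ is thus settled.

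Let $n\ge1$. We have $P_\theta^-(w)\le P_\theta(w)=\ln(\sigma_n/\sigma)$. For $\Delta\ge0$ the function $z\mapsto\ln(1+\Delta/z)$ is convex and nonincreasing, so Jensen's inequality and \eqref{eq:size} bound $P_\emptyset^+(w)$ from below. The lower bound in \eqref{eq:inc} is therefore at most
\begin{equation}\label{eq:last}
 c+\ln\frac{\sigma_n}\sigma-\frac12\sum_{k=0}^{n-1}\ln\frac{\sigma_{k+1}^2+s_k}{\sigma_k^2+s_k}
 \le c+\frac12\ln\Big(1+\frac{s_0}{\sigma^2}\Big)+\frac12\sum_{k=1}^{n-1}\ln\frac{\sigma_k^2+s_k}{\sigma_k^2+s_{k-1}} .
\end{equation}
Let $y_k=\ln^+(1/\sigma_k)$, so that $\ln(1+s_k/\sigma_k^2)\le y_k+\ln257$. The $k$-th logarithm in the last sum is at most $y_k+\ln257$, and also at most $\ln(s_k/s_{k-1})=y_{k-1}-y_k$. Averaging these two bounds with weights $2^{k-n}$ and $1-2^{k-n}$ shows that it is at most
\[
 (1-2^{k-n})\,y_{k-1}-(1-2^{k+1-n})\,y_k+2^{k-n}\ln257 .
\]
These terms telescope, and their sum is at most $(1-2^{1-n})y_0+\ln257$. Hence \eqref{eq:last} is at most $(1-2^{-n})\ln(1/\sigma)+c+\ln257$. \qed

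\begin{thebibliography}{99}\small

\bibitem{barron} A.~R. Barron, \emph{Entropy and the central limit theorem}, Ann. Probab., 14 (1986), pp.~336--342.

\bibitem{carbery} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett., 8 (2001), pp.~233--248.

\bibitem{chen} Q.~Chen, \'E.~Arnaud, R.~Baptista, and O.~Zahm, \emph{Coupled input-output dimension reduction: application to goal-oriented Bayesian experimental design and global sensitivity analysis}, SIAM J. Sci. Comput. (2025).

\bibitem{cui} T.~Cui, K.~Koval, R.~Herzog, and R.~Scheichl, \emph{Subspace accelerated measure transport methods for fast and scalable sequential experimental design, with application to photoacoustic imaging}, preprint, 2025.

\bibitem{diggavi} S.~N. Diggavi and T.~M. Cover, \emph{The worst additive noise under a covariance constraint}, IEEE Trans. Inform. Theory, 47 (2001), pp.~3072--3081.

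\bibitem{dvz} M.~Doumbouya, A.~Vidard, and O.~Zahm, \emph{Certified Bayesian optimal experimental design: from Expected Information Gain to Signal-to-Noise Ratio}, arXiv:2609.32282, 2026.

\bibitem{elalaoui} A.~El~Alaoui and A.~Montanari, \emph{An information-theoretic view of stochastic localization}, arXiv:2109.00709, 2021.

\bibitem{foster} A.~Foster, M.~Jankowiak, M.~O'Meara, Y.~W. Teh, and T.~Rainforth, \emph{A unified stochastic gradient approach to designing Bayesian-optimal experiments}, in Proc. AISTATS, 2020.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory, 51 (2005), pp.~1261--1282.

\bibitem{hochman} M.~Hochman and P.~Shmerkin, \emph{Local entropy averages and projections of fractal measures}, Ann. of Math., 175 (2012), pp.~1001--1059.

\bibitem{huan} X.~Huan, J.~Jagalur, and Y.~Marzouk, \emph{Optimal experimental design: formulations and computations}, Acta Numer., 33 (2024), pp.~715--840.

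\bibitem{keleti} T.~Keleti and P.~Shmerkin, \emph{New bounds on the dimensions of planar distance sets}, arXiv:1801.08745, 2018.

\bibitem{li} F.~Li, A.~Belhadji, and Y.~Marzouk, \emph{Nonlinear Bayesian optimal experimental design using logarithmic Sobolev inequalities}, arXiv:2402.15053, 2024.

\bibitem{lindley} D.~V. Lindley, \emph{On a measure of the information provided by an experiment}, Ann. Math. Statist., 27 (1956), pp.~986--1005.

\bibitem{maio} S.~Maio, A.~Alexanderian, K.~Koval, and R.~Nicholson, \emph{Multi-type sensor placement for PDE-based Bayesian inverse problems}, arXiv:2607.08074, 2026.

\bibitem{reeves} G.~Reeves, H.~D. Pfister, and A.~Dytso, \emph{Mutual information as a function of matrix SNR for linear Gaussian channels}, in Proc. IEEE ISIT, 2018.

\bibitem{shmerkin} P.~Shmerkin, \emph{A nonlinear version of Bourgain's projection theorem}, arXiv:2003.01636, 2020.

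\bibitem{stam} A.~J. Stam, \emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon}, Inform. Control, 2 (1959), pp.~101--112.

\bibitem{wadayama} T.~Wadayama, \emph{Mutual information estimation via score-to-Fisher bridge for nonlinear Gaussian noise channels}, arXiv:2510.05496, 2025.

\bibitem{zamir} R.~Zamir, \emph{A proof of the Fisher information inequality via a data processing argument}, IEEE Trans. Inform. Theory, 44 (1998), pp.~1246--1250.

\end{thebibliography}

\end{document}
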